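# Myopic Posterior Sampling: Counterexamples and a Short Proof of Corrected Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main regret bound of Kandasamy et al. (2018) for Myopic Posterior Sampling (MPS), with the aim of simplifying its proof. The bound cannot be proved at its stated strength, because it is false. One problem with two parameters satisfies all three of its alternative hypotheses and has regret $n/2$, while the claimed bound is $0$. We prove two corrected theorems instead. The first keeps the hypotheses and charges for mistakes that the outcomes do not expose. The second recovers the claimed bound, with $|\mathcal X|$ improved to $|\mathcal X|-1$, under an observability condition that the original argument uses tacitly. Both rest on a single application of the Cauchy–Schwarz inequality, and both have sharp constants for two actions.

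## 1 Introduction

In sequential design of experiments (DOE), the quantity that one measures is often not the quantity that one cares about. An experimenter who fits a model sees noisy responses, for example, but never sees her estimation error. Kandasamy et al. [1] describe such tasks by a penalty that depends on the data and on an unknown parameter. Their policy, MPS, draws a parameter from the posterior and acts greedily for it.

The main theorem of [1] compares MPS with the greedy policy that knows the parameter. Under any one of three structural conditions, it asserts that the Bayesian regret after $n$ experiments satisfies

$$
R_n\le B\sqrt{\frac{n|\mathcal X|\Psi_n}{2}}. \tag{1}
$$

Here $\mathcal X$ is the action set, $\Psi_n$ is the maximum information gain, and $B$ is a constant attached to the condition. The three conditions limit the cost of a mistake. None of them forces a costly mistake to yield information, and (1) fails for this reason. We therefore do not give a proof of the theorem as stated. Our contributions are:

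1. We refute (1) under each of the three conditions. Under two of them it fails even when the penalty is observed (Proposition 1).
2. We prove a corrected bound under the same three conditions (Theorem 1). We also prove (1) itself, slightly sharpened, under an observability condition (Theorem 2).
3. We shorten the analysis. It needs no hybrid policies, no information about the optimal action, no double sum over actions and no two-sided bound on the value function.

**Related work:** The closest work is the May 2018 preprint [1]. It has a later conference version [2], whose theorems we have not examined and about which we make no claim.

The combination of probability matching, Pinsker's inequality and the chain rule is due to Russo and Van Roy [3]. The shortest forms of their argument that we know use the decoupling lemma of Zhang [4] and measure information about the parameter; see Neu et al. [5] and Foster and Rakhlin [6]. Those results assume observed rewards. Our Lemma 1 is a variant of their argument. What we add is a centred importance weight, which compares the sampled and true models directly and gives the factor $|\mathcal X|-1$. Zhang, Ren and Peng [7] also analyse posterior sampling through total variation.

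Our regret identity is the performance difference lemma of Kakade and Langford [8], a version of which is also used in [1]. Lu and Van Roy [9] point out the difficulty that arises when a value function is correlated with the unknown model.

It is well known in partial monitoring that unobserved losses can force linear regret; see Lattimore and Szepesvári [10]. Our first counterexample is a "hopeless" game in that terminology, and our Condition 2 is a relative of local observability. Menet et al. [11] obtain an irreducible regret term for hidden reward components, similar in spirit to the remainder in Theorem 1.

## 2 Set up and Method

We use the model of [1]. The action set $\mathcal X$ has $K<\infty$ elements. The parameter space $\Theta$ and the outcome space $\mathcal Y$ are standard Borel, and all functions are measurable. A parameter $\theta_\star$ is drawn from a known prior. In round $t$ the decision maker picks $X_t\in\mathcal X$ and sees a fresh outcome $Y_t\sim P_{\theta_\star,X_t}$. With $D_t=((X_1,Y_1),\dots,(X_t,Y_t))$, she incurs the penalty $\lambda(\theta_\star,D_t)\in[0,1]$. She knows the function $\lambda$ but is not told this value.

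**Notation:** We write $\uplus$ for concatenation and use natural logarithms. Total variation is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$, and $d_x(\theta,\theta')=\mathrm{TV}(P_{\theta,x},P_{\theta',x})$.

### Design of Experiments via Posterior Sampling

The look-ahead penalty is

$$
\lambda^+(\theta,D,x)=\int\lambda\big(\theta,D\uplus(x,y)\big)\,P_{\theta,x}(dy).
$$

The *myopic action* $a(\theta,D)$ is its first minimiser in a fixed ordering of $\mathcal X$. The myopic optimal policy $\pi^\star_{\rm M}$ plays $a(\theta_\star,D)$ when its data are $D$. MPS draws $\theta_t$ from the posterior given $D_{t-1}$ and plays $X_t=a(\theta_t,D_{t-1})$. Its regret is

$$
R_n=\mathbb E_{\rm MPS}\sum_{t=1}^n\lambda(\theta_\star,D_t)-\mathbb E_{\pi^\star_{\rm M}}\sum_{t=1}^n\lambda(\theta_\star,D_t),
$$

where both expectations include the prior.

Let $v_k(\theta,D)$ be the expected penalty after $k$ myopic steps from $D$ when the parameter is $\theta$. Thus $v_0=\lambda$ and $v_1=\min_x\lambda^+$.

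The maximum information gain $\Psi_n$ is the supremum of the mutual information $I(\theta_\star;D_n)$ over policies that have no access to $\theta_\star$. As in [1], the upper bounds use only that $I(\theta_\star;D_n)\le\Psi_n$ for the data of MPS.

## 3 Examples & Counterexamples

We compute the regret in three small problems, which Section 4 compares with (1). In each, $\Theta=\mathcal X=\{0,1\}$, the prior is uniform and $\lambda(\theta,\emptyset)=1$. Hence $\Psi_n\le\log2$. The outcomes do not depend on the actions, so restricting $\Psi_n$ to non-adaptive designs would change nothing.

The first two problems use a *coin of bias* $\beta\in[0,1)$: the outcome is $\theta_\star$ with probability $(1+\beta)/2$ and $1-\theta_\star$ otherwise. Put

$$
c(\beta)=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)=\tfrac12\beta^2+O(\beta^4).
$$

The $n$ outcomes have entropy at most $n\log 2$, and conditional entropy $n(\log2-c(\beta))$ given $\theta_\star$. Therefore

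$$
\Psi_n\le n\,c(\beta). \tag{2}
$$

The posterior odds stay within a factor $\big(\frac{1+\beta}{1-\beta}\big)^n$ of $1$. So, for fixed $n$ and $\beta\to0$, the variables $\theta_\star,\theta_1,\dots,\theta_n$ converge in law to independent fair bits.

### 3.1 Guessing a Hidden Bit

**Example 1:** Use the coin, and let $\lambda(\theta,D_t)=\mathbf 1\{X_t\ne\theta\}$.

The myopic action is $\theta$, and $v_k\equiv0$ for $k\ge1$. Hence $R_n=\sum_t\mathbb P(\theta_t\neq\theta_\star)$. This equals $n/2$ at $\beta=0$ and tends to $n/2$ as $\beta\to0$.

### 3.2 A Penalty for Switching

**Example 2:** Use the coin with $\beta>0$, let $3$ divide $n$, and put

$$
\lambda(\theta,D_t)=\begin{cases}\mathbf 1\{X_t\ne Y_t\}&\text{if }3\nmid t,\\ \mathbf 1\{X_{t-2}\ne X_{t-1}\}&\text{if }3\mid t.\end{cases}
$$

When $3\nmid t$, the myopic action is $\theta$, and the expected penalties of the two policies differ by at most $\beta$. When $3\mid t$, the policy $\pi^\star_{\rm M}$ pays nothing and MPS pays $\mathbf 1\{\theta_{t-2}\ne\theta_{t-1}\}$. Hence $R_n\to n/6$ as $\beta\to0$.

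### 3.3 Waiting for a Rare Success

**Example 3:** Fix $n\ge2$. Each outcome equals $\theta_\star$ with probability $1/n$ and is a blank symbol otherwise. Let $\lambda(\theta,D_t)=\mathbf 1\{X_j\ne Y_j\text{ for all }j\le t\}$.

While the penalty is $1$, the myopic action is $\theta$. Therefore

$$
v_k(\theta,D)=(1-1/n)^k\lambda(\theta,D). \tag{3}
$$

Run both policies on the same outcomes. The penalty of $\pi^\star_{\rm M}$ drops to $0$ at the first non-blank outcome. Up to that round MPS guesses uniformly, so it misses this chance with probability $1/2$, independently of the times of the blanks. It then knows $\theta_\star$ and succeeds at the second non-blank outcome. The regret in round $t$ is thus half the probability of exactly one non-blank outcome so far. Since $(1-1/n)^{n-1}\ge1/e$,

$$
R_n=\frac12\sum_{t=1}^n\frac tn\Big(1-\frac1n\Big)^{t-1}\ge\frac{n+1}{4e}. \tag{4}
$$

## 4 Theoretical Analysis

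We first recall the hypotheses under which [1] asserts (1).

**Condition 1 (Structural conditions).** Each item is required for every $\theta\in\Theta$.

1. **Episodic penalties.** Split the rounds into consecutive blocks of length $H$. Then $\lambda(\theta,D_t)$ depends only on $\theta$, on $t$, and on the pairs collected in the block containing $t$. Here $B=H$.
2. **Recoverability.** For some fixed $\alpha<1$, all $D,D'$ and all real $\epsilon$,
$$v_0(\theta,D)\le v_0(\theta,D')+\epsilon\quad\Longrightarrow\quad v_1(\theta,D)\le v_1(\theta,D')+\alpha\epsilon.$$
Here $B=1/(1-\alpha)$.
3. **More data is better.** If $D$ is a prefix of $D'$, then $v_k(\theta,D')\le v_k(\theta,D)$ for all $k\ge1$. Here $B=2$.

The first two items are stated in the form in which the proof in [1] uses them. Appendix B.4 discusses other readings, none of which rescues (1).

**Proposition 1.** *The bound (1) is false under each of Conditions 1.1–1.3, and even when all three hold together. Under each of Conditions 1.1 and 1.3, it is false even for penalties that do not depend on $\theta$.*

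*Proof.* Take Example 1 with $\beta=0$. It satisfies Condition 1.1 with $H=1$. Since $v_k\equiv0$ for $k\geq1$, it also satisfies Condition 1.2 with $\alpha=0$, and Condition 1.3. Yet $R_n=n/2$ and $\Psi_n=0$.

Example 2 satisfies Condition 1.1 with $H=3$. As $\beta\to0$ its regret tends to $n/6$, while $\Psi_n\to0$ by (2).

In Example 3, appending data never raises the penalty. So (3) gives Condition 1.3, even for $k=0$. The right side of (1) is at most $2\sqrt{n\log2}$, which is smaller than (4) for $n\ge400$. ∎

**Where the original proof fails.** That proof studies the expected total penalty $q_t(x,y)$ obtained by seeing $(x,y)$ in round $t$ and then following $\pi^\star_{\rm M}$. It applies Pinsker's inequality to $q_t(x,Y)$ using only the law of $Y$. This is not valid, because $q_t$ also depends on $\theta_\star$. Separately, it asserts that $\sup q_t-\inf q_t\le2$ under Condition 1.3. In Example 3, however, $q_1(x,y)=\mathbf 1\{x\ne y\}\sum_{k=0}^{n-1}(1-1/n)^k$, whose range is at least $(1-1/e)n$.

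A correct bound must account for whether mistakes can be detected. Let $X_t^\star=a(\theta_\star,D_{t-1})$ be the true myopic action on the data of MPS, and define

$$
M_t=\mathbf 1\{X_t\ne X_t^\star\},\qquad
S_t=M_t\cdot\frac{d_{X_t}(\theta_t,\theta_\star)+d_{X_t^\star}(\theta_t,\theta_\star)}2 .
$$

Thus $M_t$ marks a mistake, and $S_t$ measures how well the two competing actions distinguish the sample from the truth. Let $N_\kappa$ count the rounds $t\le n$ with $M_t=1$ and $S_t<\kappa$.

**Theorem 1.** *Under any one of Conditions 1.1–1.3, and for every $\kappa\in(0,1]$,*

$$
R_n\le\frac B\kappa\sqrt{\frac{n(K-1)\Psi_n}2}+B\,\mathbb E N_\kappa .
$$

*Under Condition 1.3, one may replace $B=2$ by $1$.*

The remainder can be linear in $n$, as Proposition 1 requires. It vanishes if any two parameters that recommend different actions are $\kappa$ apart in total variation, on average over those two actions. For example, suppose that $\Theta$ is finite and each map $\theta\mapsto P_{\theta,x}$ is injective. Then some $\kappa>0$ has this property, and $R_n=O(\sqrt n)$ although the penalty is never observed.

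To recover (1) itself, we tie long-run penalties to outcomes. For $|D|<n$, let $Q(\theta,D,x)$ be the expected sum of the penalties in rounds $|D|+1,\dots,n$ under $\theta$, when we start from $D$, play $x$, and act myopically afterwards.

**Condition 2 (Observable values).** There are a constant $L\ge 0$ and a bounded function $b(\theta,D)$ such that $g=Q-b$ satisfies

$$
|g(\theta,D,x)-g(\theta',D,x)|\le L\,d_x(\theta,\theta')\qquad\text{for all }\theta,\theta',x\text{ and }|D|<n.
$$

**Theorem 2.** *Under Condition 2,*

$$
R_n\le L\sqrt{\frac{n(K-1)\Psi_n}2}.
$$

*Condition 2 holds with $L=B$, so that (1) is true, in each of the following cases.*

*(a) $Q(\theta,D,x)=b(\theta,D)+\int f(D,x,y)\,P_{\theta,x}(dy)$ for some $b$ and some $f$ with values in $[0,B]$.*

*(b) Either Condition 1.2 holds, or Condition 1.1 holds with $H=1$. In addition, $\lambda^+(\theta,D,x)=h(\theta,D)+\int\ell(D,x,y)\,P_{\theta,x}(dy)$ for some $h$ and some $\ell$ with values in $[0,1]$.*

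Case (a) contains the situation that the proof in [1] presumes, namely that $q_t$ is free of $\theta_\star$ and has range at most $B$. To see this, take $f=q_t-\inf q_t$. Case (b) contains bandits with rewards in $[0,1]$, where $\ell=1-y$. It also contains every recoverable penalty that does not depend on $\theta$. So observing the penalty rescues (1) under recoverability, and by Proposition 1 it does not do so in general under the other two conditions.

**Sharpness.** In Example 1 with $\beta=0$ and $B=1$, Theorem 1 is an equality, since $\mathbb EN_\kappa=n/2$. Now take $\beta=\kappa\in(0,1)$. Then $d_x(0,1)=\kappa$ and $Q=\mathbf 1\{x\neq\theta\}$, so $N_\kappa=0$ and Condition 2 holds with $L=1/\kappa$. By (2), both bounds are at most $(n/\kappa)\sqrt{c(\kappa)/2}$. As $\kappa\to0$ this tends to $n/2$, and so does $R_n$. Hence no term in either bound can be multiplied by a universal constant smaller than $1$.

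## 5 Conclusion

The structural conditions of [1] control the price of a mistake, but they do not imply the regret bound claimed there. What holds in every DOE problem with finitely many actions is a bound on the detectable part of the mistakes, $\sum_t\mathbb ES_t$. Both corrected theorems follow from it in a few lines. It would be useful to know which continuous models of active learning satisfy Condition 2 with a constant independent of the horizon.

## A Some Ancillary Material

The proofs use the following textbook facts (see, for example, [12]) and no result from [1].

**Fact 1 (Pinsker's inequality).** $\mathrm{TV}(P,P')^2\le\frac12\mathrm{KL}(P\|P')$.

**Fact 2.** If $f$ has values in $[0,B]$, then $|\int f\,dP-\int f\,dP'|\le B\,\mathrm{TV}(P,P')$.

**Fact 3 (Chain rule).** For random elements $U,Z_1,\dots,Z_n$ of standard Borel spaces,

$$
I(U;Z_1,\dots,Z_n)=\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(P_{Z_t|U,Z_1,\dots,Z_{t-1}}\,\big\|\,P_{Z_t|Z_1,\dots,Z_{t-1}}\big).
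$$

## B Proofs

### B.1 Notation and Set up

Expectations now refer to the run of MPS. Given $D_{t-1}$, the pairs $(\theta_t,X_t)$ and $(\theta_\star,X_t^\star)$ are independent and identically distributed. We may therefore *swap* them inside an expectation, and doing so leaves $M_t$ unchanged.

Let $V(\theta,D)=Q(\theta,D,a(\theta,D))$ for $|D|<n$, and $V(\theta,D)=0$ for $|D|=n$. Put $A=Q-V$, so that $A$ vanishes at the myopic action. By the definition of $Q$,

$$
\mathbb E A(\theta_\star,D_{t-1},X_t)=\mathbb E\big[\lambda(\theta_\star,D_t)+V(\theta_\star,D_t)-V(\theta_\star,D_{t-1})\big].
$$

The sum over $t$ telescopes, and $\mathbb EV(\theta_\star,\emptyset)$ is the expected total penalty of $\pi^\star_{\rm M}$. Hence

$$
R_n=\sum_{t=1}^n\mathbb EA(\theta_\star,D_{t-1},X_t). \tag{5}
$$

The next lemma needs no assumption on the penalty.

**Lemma 1.** $\displaystyle\sum_{t=1}^n\mathbb ES_t\le\sqrt{n(K-1)\Psi_n/2}$.

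*Proof.* Let $p_t(x)=\mathbb P(X_t=x\mid D_{t-1})$, and let $\bar P_{t,x}=\mathbb E[P_{\theta_\star,x}\mid D_{t-1}]$ be the predictive law of the outcome at $x$. Define

$$
\delta_t(x)=\mathrm{TV}(P_{\theta_\star,x},\bar P_{t,x}),\qquad W_t=\frac{\mathbf 1\{X_t=X_t^\star\}}{p_t(X_t)}.
$$

Given $D_{t-1}$, the event $X_t=X_t^\star=x$ has probability $p_t(x)^2$. So $\mathbb EW_t=1$ and $\mathbb EW_t^2\le K$, which gives $\mathbb E(W_t-1)^2\le K-1$.

Bound each distance in $S_t$ by the triangle inequality through the predictive law, and apply the swap to the two terms that involve $P_{\theta_t,\cdot}$. This gives

$$
\mathbb ES_t\le\mathbb E\big[M_t\big(\delta_t(X_t)+\delta_t(X_t^\star)\big)\big]=\mathbb E\big[|W_t-1|\,\delta_t(X_t)\big].
$$

The equality holds because, given $(\theta_\star,D_{t-1})$, both integrands have mean

$$
\sum_{x\ne X_t^\star}p_t(x)\delta_t(x)+\big(1-p_t(X_t^\star)\big)\delta_t(X_t^\star).
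$$

Since $X_t$ is independent of $\theta_\star$ given $D_{t-1}$, Facts 1 and 3 yield

$$
\sum_t\mathbb E\,\delta_t(X_t)^2\le\frac12\sum_t\mathbb E\,\mathrm{KL}(P_{\theta_\star,X_t}\|\bar P_{t,X_t})=\frac12I(\theta_\star;D_n)\le\frac{\Psi_n}2 .
$$

Now apply Cauchy–Schwarz jointly over $t$ and the probability space:

$$
\sum_t\mathbb ES_t\le\Big(\sum_t\mathbb E(W_t-1)^2\Big)^{1/2}\Big(\sum_t\mathbb E\,\delta_t(X_t)^2\Big)^{1/2}\le\sqrt{\frac{n(K-1)\Psi_n}2}.\qquad∎
$$

### B.2 Proof of Theorem 1

The structural conditions enter only through a one-sided bound. The three cases parallel those of [1].

**Lemma 2.** *Each of Conditions 1.1–1.3 implies $A\le B$, and Condition 1.3 implies $A\le1$. Under Condition 1.2, or Condition 1.1 with $H=1$, we also have*

$$
A(\theta,D,x)=\gamma\,\big(\lambda^+(\theta,D,x)-v_1(\theta,D)\big), \tag{6}
$$

*where $\gamma\in[0,B]$ depends only on $n-|D|$.*

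*Proof.* Fix $\theta$ and $D$. Write $m=n-|D|$, $a=a(\theta,D)$ and

$$
u_k(x)=\int v_k(\theta,D\uplus(x,y))\,P_{\theta,x}(dy)\in[0,1].
$$

Then $u_0(x)=\lambda^+(\theta,D,x)$, $u_k(a)=v_{k+1}(\theta,D)$, and

$$
A(\theta,D,x)=\sum_{k=0}^{m-1}\big(u_k(x)-u_k(a)\big).
$$

**Condition 1.1:** For $k\ge H$, round $|D|+1+k$ lies in a later block than round $|D|+1$. Neither the penalties nor the myopic actions in that block depend on earlier blocks. Hence $u_k(x)=u_k(a)$, and at most $H$ terms remain, each at most $1$. For $H=1$ this is (6) with $\gamma=1$.

**Condition 1.2:** Taking two equal sequences and $\epsilon>0$ shows that $\alpha\ge0$. For any two sequences, take $\epsilon$ equal to the difference of their penalties, and then exchange them. This shows that $v_1(\theta,\cdot)-\alpha v_0(\theta,\cdot)$ is a constant $c_\theta$. Averaging over $k$ myopic steps gives $v_{k+1}=\alpha v_k+c_\theta$. Thus $u_k(x)-u_k(a)=\alpha^k(u_0(x)-u_0(a))$. This is (6) with $\gamma=\sum_{k=0}^{m-1}\alpha^k\le B$, and $A\le B$ follows.

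**Condition 1.3:** For $k\ge1$ we have $u_k(x)\le v_k(\theta,D)=u_{k-1}(a)$. The sum is therefore at most $u_0(x)-u_{m-1}(a)\le1$. ∎

***Proof of Theorem 1.*** Since $A$ vanishes at the myopic action, (5) and Lemma 2 give $R_n\le B\sum_t\mathbb EM_t$, with $1$ in place of $B$ under Condition 1.3. Every mistake either has $S_t\ge\kappa$ or is counted by $N_\kappa$. Hence $\sum_tM_t\le\kappa^{-1}\sum_tS_t+N_\kappa$, and Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 2

Suppress the argument $D_{t-1}$. The function $b$ cancels in $A$, so

$$
\begin{aligned}
\mathbb EA(\theta_\star,X_t)&=\mathbb E\big[M_t\big(g(\theta_\star,X_t)-g(\theta_\star,X_t^\star)\big)\big]\\
&=\mathbb E\big[M_t\big(g(\theta_\star,X_t)-g(\theta_t,X_t)\big)\big]\\
&\le L\,\mathbb E\big[M_t\,d_{X_t}(\theta_t,\theta_\star)\big]=L\,\mathbb ES_t .
\end{aligned}
$$

The second and last equalities use the swap, and the inequality is Condition 2. Summing over $t$ and applying (5) and Lemma 1 proves the bound.

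In case (a), $b$ is bounded because $Q$ and $f$ are, and Fact 2 gives Condition 2 with $L=B$. In case (b), equation (6) shows that $Q=V+A$ has the form required in (a), with $f=\gamma\ell$ and $b=V+\gamma(h-v_1)$. ∎

### B.4 Other Readings of Condition 1

The displayed episodic formula in [1] has an index range that does not match its text. The text mentions both a reset every $H$ rounds and a memory of at most $H$ pairs, and the proof uses resets. The recoverability condition in [1] places no sign restriction on $\epsilon$, and the proof applies it to signed differences.

Example 1 depends only on the last action and has $v_1\equiv0$, so it refutes (1) under all of these readings. For Theorem 1 the reading matters, because the two weaker readings allow linear regret even with perfect feedback.

To see this, let $\Theta=\mathcal X=\{0,1\}$ with the uniform prior, and let $Y_t=(\theta_\star,U_t)$, where the $U_t$ are independent and uniform on $[0,1]$. Then $\Psi_n=\log2$ and $N_1=0$, and the first action of MPS is wrong with probability $1/2$.

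**Sliding windows.** Charge $1$ when $t\ge2$ and $X_t\ne X_{t-1}$, and charge $\frac12\mathbf 1\{X_t\ne\theta\}$ otherwise. The penalty depends only on the last two pairs. Neither policy ever switches, so $R_n=n/4$.

**Recoverability for $\epsilon\ge0$ only.** Let $\phi(u)=\max\{1/4,u/2\}$, and write $\lambda_t$ for the penalty in round $t$, with $\lambda_0=1/4$. If $X_1=\theta$, put $\lambda_t=1/4$ for all $t$. Otherwise put $\lambda_1=1$ and $\lambda_{t+1}=\mathbf 1\{U_{t+1}\le\phi(\lambda_t)\}$. Then $v_1=\phi(v_0)$. Since $\phi$ is nondecreasing and $\frac12$-Lipschitz, the implication in Condition 1.2 holds for all $\epsilon\ge0$ with $\alpha=1/2$. After a wrong first action, $\mathbb E\lambda_{t+1}=(1+\mathbb E\lambda_t)/4$, so $\mathbb E\lambda_t\ge1/3$ for all $t\ge1$. Hence $R_n\ge n/24$.
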